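# Multiple Set Covering with Hidden Demands

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the weighted multiple set covering problem when an algorithm learns an element's demand only at the moment it is met. The greedy heuristic of Yang and Leung can be run under this restriction, and its ratio is $H(d)=1+1/2+\dots+1/d$, where $d$ is the size of the largest set. We ask how much better any algorithm can do, with no limit on computation. A deterministic algorithm cannot do better at all. Our main result is that randomization saves at most a factor of order $\log^* d$: every randomized algorithm has worst-case ratio $\Omega(\ln d/\log^* d)$, even with unit weights and demands fixed in advance. The same bound follows for non-clairvoyant makespan minimization of $d$ jobs under polytope constraints. In contrast, when the demands are independent and have known distributions with finite means, the best achievable ratio of expected cost to expected optimum is $(1+o(1))\ln d/\ln\ln d$. Finally, we answer to first order a question of Yang and Leung. For a given demand vector, the worst-case ratio of their heuristic is $(1+o(1))\ln N$, where $N$ is the largest number of demands within a factor of two of one another.

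**Keywords:** set multicover; greedy heuristic; non-clairvoyant scheduling; randomized algorithms; stochastic demands

## 1. INTRODUCTION

In the weighted multiple set covering problem (WMSCP) of Yang and Leung [15], we are given sets $P_1,\dots,P_n$ whose union is $\{1,\dots,m\}$, positive weights $c_1,\dots,c_n$, and positive integer demands $t=(t_1,\dots,t_m)$. Let $a_{ij}$ indicate whether $i\in P_j$. The problem is

$$OPT(t)=\min\Big\{\sum_{j=1}^n c_jx_j:\ \sum_{j=1}^n a_{ij}x_j\ge t_i\ \ \forall i,\quad x_j\in\{0,1,2,\dots\}\ \ \forall j\Big\}.$$

We write $LP(t)$ for the value of the linear relaxation, which is defined for every real $t\ge0$. We let $d=\max_j|P_j|$ and $H(d)=\sum_{k=1}^d1/k$. As usual, $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ down to at most 1.

The problem comes from a job shop in which the sets are operations, the elements are job types, and the total weight is the makespan. In such a shop, the work that a job needs is often unknown until the job is done. We call an algorithm *blind* if it knows the sets and weights but learns $t_i$ only when the coverage of element $i$ reaches $t_i$. At that moment the element is *finished*. Purchases are irrevocable, and every element must be finished in the end.

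An *integral* algorithm buys one copy of a set at a time. A *divisible* algorithm runs sets continuously at nonnegative rates and pays $c_j$ per unit of $P_j$. We put no limit on computation, and the demands never depend on the algorithm's random choices. Our lower bounds for blind algorithms compare divisible algorithms with $OPT(t)$. They therefore also hold for integral algorithms, and with $LP(t)$ as the benchmark.

The greedy heuristic of [15] happens to be blind, so ignorance of the demands costs at most a factor $H(d)$. The purpose of this paper is to find out how much of this factor is unavoidable.

In Section 2, we show that all of it is unavoidable for deterministic algorithms. In Section 3, we prove our main result, a lower bound of $\Omega(\ln d/\log^*d)$ for randomized algorithms. In Section 4, we consider independent demands with known distributions and show that the best ratio of expectations is $(1+o(1))\ln d/\ln\ln d$. In Section 5, we determine to first order the worst-case ratio of the heuristic for each given demand vector. Section 6 contains our conclusions.

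## 2. THE GREEDY HEURISTIC AND DETERMINISTIC ALGORITHMS

The greedy heuristic (GH) of [15] extends that of Chvátal [2]. It chooses a set with the least weight per unfinished element, uses that set until one of these elements is finished, and repeats. It is thus both integral and blind. Theorem 2 of [15] states that its cost is at most $H(d)$ times that of any feasible solution. The proof does not use the integrality of that solution, so the cost is at most $H(d)LP(t)$.

The usual tight examples for GH have unit demands and say nothing about other blind algorithms. We use a nested adversary in the spirit of Karp, Vazirani, and Vazirani [7]. Sets that follow a path and omit its next branch also appear in the work of Lu, Ren, and Liu [10] on a different online problem.

**THEOREM 1:** For every $d\ge1$ and $\epsilon>0$, there is a system of unit-weight sets of size $d$ on which every deterministic blind algorithm pays at least $(H(d)-\epsilon)OPT(t)$ for some $t$.

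**PROOF:** The elements are the $m=q^d$ leaves of a complete $q$-ary tree of depth $d$. Let $E(v)$ be the set of leaves below node $v$. A path $v_0,\dots,v_d$ from the root to a leaf defines $d$ *rings* $E(v_\ell)\setminus E(v_{\ell+1})$. A set of the system is obtained by choosing a path and one element from each of its rings.

If $v$ has depth $\ell<d$, every set has at most $d-\ell$ elements in $E(v)$. Indeed, either its path goes through $v$, or $E(v)$ lies in a single ring.

Fix a large integer $M$ and start at the root $v_0$. During phase $\ell=0,\dots,d-1$, no element of $E(v_\ell)$ is reported finished. The phase ends when the total coverage of these elements, counted from the start of the run, reaches $M$. This must happen, since otherwise the algorithm would fail when all their demands equal $M$.

At the end of the phase, let $v_{\ell+1}$ be the child of $v_\ell$ whose leaves have the least total coverage. This total is at most $M/q$. Give each element of the new ring the least integer demand that exceeds its present coverage. After the last phase, do the same for the leaf $v_d$. These demands agree with everything the algorithm has seen.

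Phase $\ell$ costs at least $(M-M/q)/(d-\ell)$, so the algorithm pays at least $(1-1/q)H(d)M$. Each ring has total demand at most $M+m$. Hence $M+m$ sets along the chosen path satisfy all the rings, and at most $M/q+1$ further sets satisfy $v_d$. Letting $M$ and then $q$ grow proves the theorem. $\square$

## 3. RANDOMIZED ALGORITHMS

In scheduling, blind algorithms are called non-clairvoyant [11]. Divisible WMSCP is makespan minimization in the polytope scheduling model of Im, Kulkarni, and Munagala [6]. The polytope of feasible rates is the downward closure of the convex hull of the vectors $(a_{1j},\dots,a_{mj})/c_j$.

For arbitrary polytopes with $m$ jobs, Lindermayr, Liu, and Megow [9] obtained the ratio $O(\log m)$. They derived a matching lower bound from the related-machine instance of Shmoys, Wein, and Williamson [13]. That adversary, like the one in Theorem 1, fixes the demands while watching the algorithm, so it does not apply to randomized algorithms. The lower bounds for online set cover [1] do not apply either, since here every element that still needs coverage is visible.

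We proceed in two steps. First, we show that unit-weight set systems can imitate a model in which sets come at many speeds. Then we build a hard instance of that model.

Fix integers $L\ge1$ and $B\ge2$, and a number $\delta\le1/2$ whose reciprocal is a positive integer. A *layered system* consists of:

- a finite set $E$;
- nonempty families $\mathcal F_0,\dots,\mathcal F_L$ of subsets of $E$, with $E\in\mathcal F_0$;
- a random *rank function* $\lambda:E\to\{0,\dots,L\}$.

Element $e$ has demand $B^{\lambda(e)}$. We call $\lambda$ *regular* if $\{e:\lambda(e)\ge\ell\}\in\mathcal F_\ell$ for every $\ell$.

A *paced* algorithm is a blind algorithm that works against a clock. It spends continuously on sets $S\in\mathcal F_\ell$ at the various *levels* $\ell$, and spending $x$ on $S$ adds $x$ to the coverage of each element of $S$. In each *window* $[w\delta,(w+1)\delta)$, it may spend at most $\delta B^\ell$ at level $\ell$. Consequently,

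$$\text{the spending at level }\ell\text{ in any interval of length }\Delta\text{ is at most }(\Delta+2\delta)B^\ell. \tag{1}$$

The system is *$T$-hard* if every paced algorithm finishes all elements by time $T$ with probability at most $1/2$.

**LEMMA 1:** Suppose that an algorithm observes $k$ independent copies of a $T$-hard system and is paced in each copy. Then it finishes all of them by time $T$ with probability at most $2^{-k}$.

This is a direct product statement of the kind proved by Shaltiel [12] for decision trees. Its proof is in the Appendix.

**LEMMA 2:** Let a layered system be $T$-hard, where $0<T\le L$. There are positive integers $\kappa,Q,R$ and a unit-weight set system on $R$ disjoint copies of $E$ with the following properties. We have $\ln R=O(L)$, with a constant that depends only on $B$ and $\delta$. If the copies receive independent rank functions and each element $e$ has demand $\kappa B^{\lambda(e)}$, then:

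(a) $OPT(t)\le Q$ when all the rank functions are regular, and $OPT(t)\le RQ$ always;

(b) every blind algorithm has expected cost at least $(1-4\delta)TQ$.

**PROOF:** Put $W=\lceil T/\delta\rceil$ and $\pi=(\delta/2)^W$. Choose a multiple $\kappa=O(L)$ of $1/\delta$ such that $(L+1)e^{-\delta^2\kappa/3}\le\pi/2$. Let

$$Q=(1+\delta)\kappa B^L,\qquad U=\frac{Q}{(1+\delta)^3}.$$

Let $Z$ be a set of $Q$ *seeds*. A *label* is a function $h:Z\to\{0,\dots,L\}$, and we write $Z_\ell(h)=\{z:h(z)\le\ell\}$. A label is *rich* if $|Z_\ell(h)|\ge\kappa B^\ell$ for all $\ell$. It *restrains* a measure $\nu$ on $Z$ if $\nu(Z_\ell(h))\le\delta\kappa B^\ell$ for all $\ell$.

We claim that there is a family of at most $\Lambda=\lceil4QW/(\delta\pi)\rceil$ rich labels with the following property: for any $W$ measures on $Z$, each of mass at most $\delta U$, some label in the family restrains all of them.

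To prove the claim, round each $\nu(z)$ up to a multiple of $\delta^2U/Q$. It suffices to restrain the rounded measures. Each has mass at most $(1+\delta)\delta U$, so there are at most $2^{2Q+Q/\delta}\le2^{2Q/\delta}$ of them.

Draw the values $h(z)$ independently with $\Pr[h(z)\le\ell]=B^{\ell-L}$. For a fixed rounded measure $\nu$, the sequence

$$B^{L-\ell}\,\nu(Z_\ell(h)),\qquad \ell=L,L-1,\dots,0,$$

is a nonnegative martingale that starts at $\nu(Z)$. By Doob's maximal inequality, it stays at or below $(1+\delta)\nu(Z)$ with probability at least $\delta/(1+\delta)\ge\delta/2$. In that case $h$ restrains $\nu$, because $(1+\delta)^2\delta U=\delta\kappa B^L$.

The event that $h$ restrains $\nu$ is increasing in each $h(z)$. Increasing events in a product space are positively correlated (Harris [5]). Hence $h$ restrains $W$ given rounded measures with probability at least $\pi$. By the Chernoff bound, $h$ fails to be rich with probability at most $(L+1)e^{-\delta^2\kappa/3}\le\pi/2$.

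Now draw $\Lambda$ labels independently. For a given $W$-tuple of rounded measures, the chance that no label is both rich and restraining is at most $e^{-2QW/\delta}$. There are at most $2^{2QW/\delta}$ tuples, so some draw works for all of them. Discarding the labels that are not rich proves the claim.

For each label in the family, take $k=\lceil\log_2(\Lambda/\delta)\rceil$ copies of $E$. This gives $R\le k\Lambda$ copies, so $\ln R=O(L)$. To form a set of the new system, choose a seed $z$. In each copy, choose a member of $\mathcal F_{h(z)}$, where $h$ is the label of that copy. The set is the union of these choices.

For (a), suppose that all rank functions are regular. For each seed $z$, buy the set that uses $\{e:\lambda(e)\ge h(z)\}$ in every copy. An element of rank $\ell$ is then covered $|Z_\ell(h)|\ge\kappa B^\ell$ times, at a total cost of $Q$. In general, each rich label has a seed with $h(z)=0$. Each copy therefore lies in a single set and can be finished at cost at most $Q$.

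For (b), we may assume that the algorithm is deterministic. Let the clock show its cost divided by $U$, and measure coverage in units of $\kappa$. In a copy with label $h$, running a set with seed $z$ counts as spending at level $h(z)$.

Fix a label and condition on the ranks in all copies with other labels. Halt the run just before it would exceed a window budget in the copies with the fixed label. This gives a paced algorithm on $k$ independent copies. By Lemma 1 and a union bound, the probability that the copies of some label are all finished by time $T$ within the budgets is at most $\Lambda2^{-k}\le\delta$.

Suppose that the whole run costs at most $TU$. For each of the first $W$ windows, let $\nu_w(z)$ be the cost spent on seed $z$ in that window. Some label restrains all these measures. Its copies were therefore finished by time $T$ within the budgets. So the run costs at most $TU$ with probability at most $\delta$, and its expected cost is at least $(1-\delta)TU\ge(1-4\delta)TQ$. $\square$

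It remains to find a small layered system that is $\Omega(L)$-hard. The difficulty is that an algorithm can stagger the elements, so that they take turns on the fast, high-level sets. Over a period of length $s$, these sets can serve $s$ times as many elements as they hold at once. Section 4 shows that this defeats every construction with independent ranks.

We therefore use nested tournaments. All contestants in a tournament share their earlier history, so a short tournament leaves little time for taking turns. A tournament of length $s$ will control the sets that lie between about $\log s$ and $s$ levels ahead. About $\log^*L$ different lengths then control all levels.

**LEMMA 3:** Let $B=2$, $\delta=1/32$, and let $L\ge2$ be a power of 2. There is an $(L/20)$-hard layered system whose rank function is always regular and which has $\ln|E|=O(L\log^*L)$.

**PROOF:** *The construction.* Let $D=80{,}000$. Put $s_0=1$ and $s_{a+1}=\min\{2^{s_a},L\}$, stopping at $s_g=L$. These lengths are powers of 2, and $g=\log^*L$.

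A *block* is an integer interval $J=(\alpha,\alpha+s]\subseteq(0,L]$, where $s$ is one of these lengths and $s$ divides $\alpha$. We call $\alpha$ its *origin*. Any two blocks are nested or disjoint. Order the blocks by origin, putting longer blocks first in case of a tie.

An element is a vector $e=(e_J)$ with one coordinate $e_J\in\{1,\dots,D^{3|J|}\}$ for each block. Thus $|E|=D^{3L(g+1)}$. We write $e_{<J}$ for the coordinates that precede $J$.

A *score function* for a block of length $s$ is a map $f:\{1,\dots,D^{3s}\}\to\{0,\dots,3s\}$. Under the *free* distribution, its values are independent and $\Pr[f(x)\ge k]=D^{-k}$ for $0\le k\le3s$. We call $f$ *proper* if:

- exactly one $x$, the *winner*, has score $3s$;
- for every $k$, at most $2D^{3s-k}$ values of $x$ have score at least $k$.

The first condition has probability at least $1/e$. By Chebyshev's inequality, the second fails for some $k<3s$ with probability at most $1/(D-1)$. So a free function is proper with probability at least $1/3$.

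For every block $J$ and every possible prefix $p=e_{<J}$, draw an independent function $f_{J,p}$ from the free distribution conditioned on being proper. For $J=(\alpha,\alpha+s]$, define

$$\theta_J(\ell)=\begin{cases}0,&\ell\le\alpha,\\ \ell-\alpha,&\ell\in J,\\ 3s,&\ell>\alpha+s.\end{cases}$$

The rank $\lambda(e)$ is the largest $\ell\le L$ such that $f_{J,e_{<J}}(e_J)\ge\theta_J(\ell)$ for all $J$. Let $\mathcal F_\ell$ consist of all sets $\{e:\lambda(e)\ge\ell\}$ that occur with positive probability. Then $\lambda$ is always regular.

Choosing winners block by block defines a unique *champion* $e^*$, which has rank $L$. Let $C_\ell$ be the set of elements that agree with $e^*$ on all blocks of origin less than $\ell$. Then $E=C_0\supseteq\dots\supseteq C_L=\{e^*\}$, and every element of $C_\ell$ has rank at least $\ell$.

Fix a deterministic paced algorithm. We let it stop if it ever sees an impossible history, so that it is defined for all rank functions. Let $\tau_\ell$ be the first time at which some element of $C_\ell$ has coverage $2^\ell$. These times are nondecreasing in $\ell$.

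*The help from higher levels.* Fix $1\le\ell<\ell+j\le L$. Let $J=(\alpha,\alpha+s]$ be the shortest block that contains $\ell$ and has $2s\ge j$. If $s=1$, put $\ell'=\ell$. Otherwise, let $\ell'$ be the last level of the next shorter block containing $\ell$, whose length is less than $j/2$. In both cases,

$$\ell'\in J,\qquad 0\le\ell'-\ell\le j/2,\qquad s\le2^{j/2}. \tag{2}$$

Let $Y_{\ell,j}$ be the amount spent at level $\ell+j$, during $[\tau_\alpha,\tau_\alpha+s]\cap[0,\tau_\ell]$, on sets that meet $C_\ell$. It is zero if $\tau_\alpha=\infty$. We will show that

$$\mathbb E[Y_{\ell,j}]\le12\cdot2^\ell\cdot100^{-j}. \tag{3}$$

The prefix $p=e^*_{<J}$ is determined by the score functions of earlier blocks. Condition on all score functions other than $f=f_{J,p}$. Only elements with prefix $p$ have ranks that depend on $f$. They lie in $C_\alpha$ and have rank at least $\alpha$ for every $f$, proper or not. Hence none of them is finished before $\tau_\alpha$, and $\tau_\alpha$ does not depend on $f$.

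Call a block *inner* if it comes after $J$ and has origin less than $\ell$. Every inner block is shorter than $J$ and ends at or before $\ell'$. For each $x$, let $C(x)$ be the set of elements that have prefix $p$, have $e_J=x$, and have winning coordinates in all inner blocks. This set does not depend on $f$, and it equals $C_\ell$ when $x$ is the winner of $f$. Let $\tau(x)$ be the first time at which some element of $C(x)$ has coverage $2^\ell$. Define $Y(x)$ like $Y_{\ell,j}$, with $C(x)$ and $\tau(x)$ in place of $C_\ell$ and $\tau_\ell$.

The key observation is that, with the other values of $f$ fixed, $Y(x)$ is the same for all values $f(x)\ge\ell'-\alpha$. To see this, consider an element with prefix $p$ and $e_J=x$.

- If it lies outside $C(x)$, it has lost an inner block. Its rank is then at most $\ell'$ and is unaffected by such a change of $f(x)$.
- If it lies in $C(x)$, its rank is at least $\ell$. It is then not finished before $\tau(x)$.

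So the run up to $\tau(x)$ is unchanged.

Let $\mathbb E_0$ denote expectation when $f$ is free. The observation gives, under our conditioning,

$$\mathbb E[Y_{\ell,j}]\le3\sum_x\mathbb E_0\big[Y(x)\mathbf 1_{f(x)=3s}\big]=3D^{\ell'-\alpha-3s}\sum_x\mathbb E_0\big[Y(x)\mathbf 1_{f(x)\ge\ell'-\alpha}\big].$$

Since $j\le2s$, we have $\theta_J(\ell+j)\ge\ell+j-\alpha$. Every member of $\mathcal F_{\ell+j}$ comes from proper score functions, so it meets at most $2D^{3s-(\ell+j-\alpha)}$ of the sets $C(x)$. By (1), every run satisfies

$$\sum_xY(x)\le(s+2\delta)\,2^{\ell+j}\cdot2D^{3s-(\ell+j-\alpha)}.$$

Together with (2), this yields

$$\mathbb E[Y_{\ell,j}]\le12\,s\,2^{\ell+j}D^{\ell'-\ell-j}\le12\cdot2^\ell(8/D)^{j/2},$$

which is (3). Thus $Y=\sum_{\ell,j}2^{-\ell}Y_{\ell,j}$ has $\mathbb E[Y]\le12L/99<L/8$.

*The finishing time.* Suppose that the algorithm finishes by $T=L/20$, so that $\tau_L\le T$. Call a block $(\alpha,\alpha+s]$ *slow* if $\tau_{\alpha+s}-\tau_\alpha>s$. The maximal slow blocks are disjoint, so at most $T$ levels lie in slow blocks.

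Let $\ell\ge1$ lie in no slow block. Then $[\tau_{\ell-1},\tau_\ell]\subseteq[\tau_\alpha,\tau_\alpha+s]$ for every block containing $\ell$. During $[\tau_{\ell-1},\tau_\ell]$, some element of $C_\ell$ gains coverage at least $2^{\ell-1}$. Applying (1) to the levels $0,\dots,\ell$, we get

$$2^{\ell-1}\le2^{\ell+1}(\tau_\ell-\tau_{\ell-1}+2\delta)+\sum_jY_{\ell,j}.$$

Dividing by $2^\ell$ and summing over these levels gives $(L-T)/2\le2T+4\delta L+Y$. That is, $Y\ge L/4$. By Markov's inequality, this has probability at most $1/2$. $\square$

**THEOREM 2:** There is an absolute constant $c>0$ such that the following holds for all large $d$. There is a unit-weight set system with at most $d$ elements in all, on which every randomized blind algorithm has expected cost at least

$$c\,\frac{\ln d}{\log^*d}\;OPT(t)$$

for some fixed demand vector $t$.

**PROOF:** Apply Lemma 2 to the system of Lemma 3. The resulting system has $\ln m=O(L\log^*L)$. So we can choose a power of two $L=\Theta(\ln d/\log^*d)$ with $m\le d$. Every demand vector that can be drawn has $OPT(t)\le Q$. The expected cost over the demands and the algorithm's random choices is at least $(7/8)(L/20)Q$. Some fixed demand vector attains at least this average. $\square$

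In particular, randomization can improve the $O(\log m)$ ratio of [9] for general polytopes by at most a factor of order $\log^*m$.

## 4. INDEPENDENT RANDOM DEMANDS

Yang and Leung [15] considered random demands together with random sets, keeping $m$ fixed and letting $n$ grow. Here the sets and weights are arbitrary. The demands are independent and have known distributions with finite means.

Related stochastic models include that of Grandoni et al. [4], where random elements arrive and must be covered once, and that of Crutchfield et al. [3], where jobs on parallel machines complete in a memoryless way. Our heuristic uses random starting times, a device familiar from Leighton, Maggs, and Rao [8]. We choose the speeds so that the workload at each instant is, on average, no more costly than a fresh sample of the demands.

Fix $b>1$ and let $k=\lceil\ln d/\ln b\rceil$. For each element, define

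$$\Psi_i(u)=\mathbb E[(t_i-u)^+]=\int_u^\infty\Pr[t_i>v]\,dv,\qquad\bar u_i=\sup\{u:\Psi_i(u)>0\}.$$

On $[0,\bar u_i)$, the function $\Psi_i$ is continuous and decreases strictly to zero. So the equation

$$\Psi_i(\rho_i(u))=\Psi_i(u)/b$$

defines a positive, continuous, increasing function $\rho_i$. Let $u_i(s)$ solve $u_i'=\rho_i(u_i)$ with $u_i(0)=0$. If it reaches $\bar u_i$, which may be infinite, it stays there. Let $\gamma_i$ be the least weight of a set containing $i$. The numbers $\gamma_i/d$ are feasible for the dual of the relaxation, so

$$\sum_i\gamma_it_i/d\le LP(t). \tag{4}$$

The staggered heuristic (SH) is the following divisible algorithm.

- **Step 0.** Draw $\sigma_1,\dots,\sigma_m$ independently and uniformly from $[0,b]$.
- **Step 1.** Let $s$ run from $0$ to $b+k$. Put $r_i(s)=\rho_i(u_i(s-\sigma_i))$ if $s\ge\sigma_i$ and $u_i(s-\sigma_i)<t_i$, and put $r_i(s)=0$ otherwise. Run the sets at the rates given by the lexicographically first optimal solution of $LP(r(s))$.
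- **Step 2.** Finish each remaining element with its lightest set.

For $s\ge\sigma_i$, the coverage of $i$ is at least $\min\{u_i(s-\sigma_i),t_i\}$. If $i$ is unfinished, then $u_i(s-\sigma_i)<t_i$. If it is finished, then $t_i$ is known. Hence SH is blind.

**THEOREM 3:** Let the demands be independent, with known distributions and finite means. The expected cost of SH is at most

$$\big(b+\lceil\ln d/\ln b\rceil+1\big)\,\mathbb E[LP(t)].$$

For $b=\ln d/(\ln\ln d)^2$, the factor is $(1+o(1))\ln d/\ln\ln d$ as $d\to\infty$. There is also an integral blind algorithm whose expected cost is at most $(1+o(1))(\ln d/\ln\ln d)\,\mathbb E[OPT(t)]$.

**PROOF:** Fix $s$ and $y\ge0$. Averaging over $\sigma_i$ and substituting $u=u_i(s-\sigma_i)$, we obtain

$$\mathbb E[(r_i(s)-y)^+]\le\mathbb E\big[r_i(s)\mathbf 1_{r_i(s)>y}\big]\le\frac1b\int_{\{u<\bar u_i:\ \rho_i(u)>y\}}\Pr[t_i>u]\,du\le\Psi_i(y).$$

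The last inequality holds because every $u$ in the range of integration has $\Psi_i(u)/b=\Psi_i(\rho_i(u))\le\Psi_i(y)$.

As a function of any one coordinate, $LP$ is nondecreasing, convex, and piecewise linear. It is therefore a constant plus a nonnegative combination of functions $(\cdot-y)^+$. The coordinates of $r(s)$ are independent. Replacing them one at a time by independent copies of the $t_i$'s gives

$$\mathbb E[LP(r(s))]\le\mathbb E[LP(t)].$$

So Step 1 has expected cost at most $(b+k)\mathbb E[LP(t)]$.

In one unit of time, $u_i$ moves from any value $u<\bar u_i$ to at least $\rho_i(u)$. Thus $\Psi_i(u_i(k))\le b^{-k}\mathbb E[t_i]\le\mathbb E[t_i]/d$. By (4), Step 2 has expected cost at most $\mathbb E[LP(t)]$. This proves the bound for SH.

For the integral algorithm, put $\epsilon=1/\ln d$ and $h=\lceil\ln^2d\rceil$. For $a=0,1,\dots,\lceil\log_2h\rceil$, buy a cheapest collection that covers every unfinished element $2^a$ more times. An element that is unfinished before round $a$ has demand at least $2^a$, so each round costs at most $OPT(t)$. These rounds cost $O(\ln\ln d)\,OPT(t)$ in all, and they give every unfinished element coverage at least $h$.

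Next, simulate SH from the start. Buy each set at the points of a Poisson process whose intensity is $1+\epsilon$ times the simulated rate of that set. If the simulated coverage of an unfinished element catches up with its real coverage, finish that element at once with its lightest set. We thus know each demand by the time the simulation needs it, and all elements are finished when the simulation ends. Given $t$ and $\sigma$, the simulated run does not depend on the Poisson processes. The Poisson purchases therefore have expected cost $1+\epsilon$ times that of SH.

As a function of the simulated coverage $v$ of element $i$, the number $\Pi(v)$ of Poisson purchases containing $i$ is a Poisson process of rate $1+\epsilon$. Since $1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$, the process $e^{\epsilon(v-\Pi(v))}$ is a supermartingale. Catching up requires $v-\Pi(v)\ge h$, which has probability at most $e^{-\epsilon h}\le1/d$. By (4), the elements finished in this way have expected cost at most $\mathbb E[LP(t)]$. Adding the three costs completes the proof. $\square$

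The integral algorithm solves covering problems exactly, so it is not a polynomial-time algorithm. This is to be expected, since with unit demands the ratio $\ln d-O(\ln\ln d)$ is already NP-hard to achieve [14].

The bound of Theorem 3 is sharp, including its leading constant. To show this, we apply Lemma 2 to a random version of the geometric instance in [13].

**THEOREM 4:** For every $\epsilon>0$ and all large $d$, there is a unit-weight set system with at most $d$ elements, and with independent, identically distributed, bounded demands, on which every blind algorithm has expected cost at least

$$(1-\epsilon)\frac{\ln d}{\ln\ln d}\;\mathbb E[OPT(t)].$$

**PROOF:** Fix a large integer $B$, and put $\delta=1/B$, $K=32B^2L$, and $T=(1-5\delta)L$. Take $|E|=L^2K^L$ and independent ranks with $\Pr[\lambda(e)\ge\ell]=K^{-\ell}$ for $0\le\ell\le L$. Let $\mathcal F_\ell$ consist of all subsets of size at most $2L^2K^{L-\ell}$. We first show that this system is $T$-hard for $L\ge4$.

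Fix a deterministic paced algorithm. Let $\tau_\ell(e)$ be the first time at which $e$ has coverage $B^\ell$. Let $Y_\ell(e)$ be the coverage that $e$ receives from levels above $\ell$ before time $\min\{T,\tau_\ell(e)\}$. With the other ranks fixed, $Y_\ell(e)$ is the same for all values $\lambda(e)\ge\ell$. Using (1) and $T+2\delta\le L$, we get

$$\mathbb E\Big[\sum_{e:\lambda(e)=L}Y_\ell(e)\Big]\le K^{\ell-L}\sum_{j\ge1}LB^{\ell+j}\cdot2L^2K^{L-\ell-j}\le\frac{4L^3B^{\ell+1}}K.$$

So $Y=\sum_{e:\lambda(e)=L}\sum_{\ell=1}^LB^{-\ell}Y_\ell(e)$ has mean at most $4L^4B/K=\delta L^3/8$.

If an element $e$ of rank $L$ is finished by time $T$, then (1) gives, for $\ell=1,\dots,L$,

$$1-\delta\le\frac{\tau_\ell(e)-\tau_{\ell-1}(e)+2\delta}{1-\delta}+B^{-\ell}Y_\ell(e).$$

Summing over $\ell$ shows that $e$ contributes at least $\delta L$ to $Y$. To finish by time $T$, the algorithm therefore needs either fewer than $L^2/2$ elements of rank $L$, or $Y\ge\delta L^3/2$. By the inequalities of Chebyshev and Markov, each event has probability at most $1/4$. The system is thus $T$-hard.

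Now apply Lemma 2. By the Chernoff bound, each copy is irregular with probability at most $Le^{-L^2/3}$. As $L\to\infty$ with $B$ fixed,

$$\mathbb E[OPT(t)]\le Q\big(1+R^2Le^{-L^2/3}\big)=(1+o(1))Q.$$

Every blind algorithm has expected cost at least $(1-9\delta)LQ$. Finally, $\ln m=L\ln L+O(L)$, so $L=\lfloor(1-\delta)\ln d/\ln\ln d\rfloor$ gives $m\le d$ for large $d$. Taking $B$ large enough proves the theorem. $\square$

## 5. THE GREEDY HEURISTIC UNDER A GIVEN DEMAND VECTOR

Yang and Leung [15, Section 3] asked for the worst-case ratio of GH when the demand vector is prescribed, and whether $H(d)$ remains tight in that case. Let $G(t)$ be the supremum of the ratio of the cost of GH to $OPT(t)$, over all sets and weights. Let

$$N=\max_{\theta>0}\,\big|\{i:\theta<t_i\le2\theta\}\big|.$$

**THEOREM 5:** For every demand vector $t$ and every integer $a\ge2$,

$$\ln N-2\le G(t)\le\frac{H(aN)+8}{1-2^{-a}}.$$

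In particular, $G(t)\le\ln N+\ln\ln\ln N+O(1)$ as $N\to\infty$.

**PROOF:** As in [2, 15], call the weight per unfinished element of the chosen set the *price* of an iteration. Let $y_i$ be the price of the iteration that finishes $i$. Prices never decrease, so GH costs at most $V=\sum_it_iy_i$. At the first iteration whose price is at least $y$, all elements with $y_i\ge y$ are unfinished. The greedy rule therefore gives

$$|\{i\in P_j:y_i\ge y\}|\le c_j/y\qquad\text{for all }j\text{ and all }y>0. \tag{5}$$

Let $x$ be an optimal cover. Call an incidence $i\in P_j$ *cheap* if $y_i<c_j/(aN)$. By (5), $P_j$ has at most $aN$ incidences that are not cheap, and their prices sum to at most $H(aN)c_j$.

Put element $i$ in class $k\in\mathbb Z$ if $2^{k-1}<y_i\le2^k$. Let $X_k$ be the sum of $x_j$ over the sets with $c_j>aN2^{k-1}$. An element of class $k$ receives coverage at most $X_k$ through cheap incidences. Hence

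$$V\le H(aN)\,OPT(t)+\sum_k\ \sum_{i\text{ in class }k}y_i\min\{t_i,X_k\}.$$

The terms with $t_i>2^aX_k$ add up to at most $2^{-a}V$. At most $aN$ demands lie in $(X_k,2^aX_k]$, and the demands not exceeding $X_k$ sum to at most $2NX_k$. So the remaining terms add up to at most

$$(a+2)N\sum_k2^kX_k\le(a+2)N\sum_j\frac{4c_jx_j}{aN}\le8\,OPT(t).$$

This proves the upper bound. The asymptotic form follows by taking $a=\lceil\log_2\ln N\rceil$.

For the lower bound, renumber the elements so that $t_1,\dots,t_N$ lie in $(M/2,M]$, where $M$ is the largest of them. Fill a table with $M$ columns, row by row, writing element 1 in the first $t_1$ cells, element 2 in the next $t_2$ cells, and so on up to element $N$. No element appears twice in a column. Let $r_i$ be the last row containing $i$.

Take each column as a set of weight 1, and each singleton $\{i\}$ with $i\le N$ as a set of weight $(1-\epsilon)/r_i$. Give all other elements singletons of weight $\epsilon$. Then $OPT(t)\le M+\epsilon\sum_it_i$.

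If $i$ is the largest unfinished index not exceeding $N$, every column has at most $r_i$ unfinished elements. So GH prefers $\{i\}$ to every column, and it buys only singletons. A cell in row $r$ holds an element with $r_i\le r+1$, and at least $\lfloor N/2\rfloor$ rows are full. Therefore

$$\sum_{i\le N}\frac{t_i}{r_i}\ge M\sum_{r=1}^{\lfloor N/2\rfloor}\frac1{r+1}\ge M(\ln N-2).$$

Letting $\epsilon\to0$ completes the proof. $\square$

Thus GH has a bounded ratio on a family of demand vectors exactly when $N$ is bounded on that family. For example, if $t_i=2^i$, its ratio is below 13 however large the sets are.

## 6. CONCLUDING REMARKS

We have shown that GH has the best possible worst-case ratio among deterministic blind algorithms, and that it is within a factor $O(\log^*d)$ of the best randomized one. For independent demands with known distributions, staggering the elements gives the asymptotically optimal ratio $\ln d/\ln\ln d$. The distribution behind Theorem 2 may also be revealed to the algorithm. The difference between Theorems 2 and 3 is therefore due to dependence among the demands.

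We have not closed the gap between $\ln d/\log^*d$ and $H(d)$. In our construction, each of the $\log^*L+1$ tournament lengths multiplies the number of elements by an exponential in $L$. We do not know whether this is necessary, that is, whether some randomized blind algorithm has ratio $o(\ln d)$. Also, Theorems 2 and 4 place no polynomial bound on the number of sets, and we do not know the best ratios under such a bound.

## APPENDIX

**PROOF OF LEMMA 1:** We may assume that the algorithm is deterministic. Call a moment a *checkpoint* if the coverage of some element first reaches one of $B^0,\dots,B^L$ at that moment. The number of checkpoints is bounded, and information arrives only at checkpoints.

A given history occurs exactly when the rank function of every copy agrees with the reports made about that copy. Hence, given any history, the rank functions of the copies are still independent.

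At time zero and just after each checkpoint, assign a *value* to each copy. It is the supremum, over all paced continuations in that copy alone, of the conditional probability that the copy is finished by time $T$. Initially every value is at most $1/2$.

Given the history, the spending up to the next checkpoint and the time of that checkpoint are determined. The reports then made in different copies are conditionally independent, and so are the new values. The conditional mean of each new value is at most the old value. This is because following the algorithm up to the checkpoint, and then acting nearly optimally, is one possible continuation in that copy.

The product of the $k$ values is therefore a supermartingale, which we keep constant after the last checkpoint. It starts at no more than $2^{-k}$. It ends at 1 whenever all copies are finished by time $T$. The lemma follows. $\square$
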